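\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Averaging makes function graph transformers universal:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Furuya, Mis, Dokmani\'c, de Hoop and
Lassas that softmax transformers acting on graph measures approximate nonlinear
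operators in negative-order Sobolev spaces. It rests on two observations. First,
a continuous function of a measure can be approximated by a sum of exponentials
of averages, and a transformer of fixed token dimension can add up such a sum at
one term per layer. Second, the Sobolev closure on which the theorem is stated
consists of bounded functions, so that every regularization can be removed in
$L^2$. The proof uses no earlier universality theorem for transformers and no
Sobolev estimate beyond the inclusion $L^2\subset H^{-s}$. The architecture, the
regularizers and the order of the limits are those of the original theorem, while
its restrictions on the Sobolev index disappear. A further compactness argument
improves its pointwise convergence to uniform convergence on the whole input class.
\end{abstract}

\section{Introduction}

In this paper we reprove, by elementary means, the main theorem of Furuya, Mis,
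Dokmani\'c, de Hoop and Lassas \cite{FGT} on operator learning with transformers.
In their framework a function $h$ enters the network as the empirical measure of
the tokens $(x_j,h(x_j))$, $j=1,\dots,N$, and the network is a map between
probability measures. One set of weights therefore serves all discretizations.
For a continuous nonlinear operator $A$, they prove \cite[Theorem~2]{FGT} that
\[
A(h)=\lim_{\tau\to0}\lim_{\eta\to0}\lim_{\e\to0}\lim_{N\to\infty}\lim_{m\to\infty}
\bF_\e\circ G_{\eta,m}\circ\bM_{N,\tau}(h)
\]
for all $h$ in the $H^{-s}$-closure of the continuous functions with values in
$[-L,L]^n$. Here $\bM_{N,\tau}$ smooths and samples the input, $\bF_\e$ turns
tokens back into a function, and the $G_{\eta,m}$ are softmax transformers whose
token dimension does not depend on the accuracy.

A proof has to construct the transformers and to evaluate the limits. For the
construction, we approximate a continuous function of a measure $\mu$ and a
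position $x$ by a sum
\begin{equation}\label{eq:expsum}
q(\mu,x)=\sum_{j=1}^J g_j(x)\exp\Big(\int f_j\,d\mu\Big).
\end{equation}
Such sums are closed under multiplication, so the Stone--Weierstrass theorem
applies to them. Yet each term involves only one average, which an attention head
with zero queries and keys computes exactly. For the limits, we note that the
bound $L$ survives the passage to the $H^{-s}$-closure. Every admissible input
thus lies in $L^2$, where mollification and eigenfunction expansion converge for
textbook reasons.

\paragraph{Prior work.}
The only earlier proof of the theorem that we know is the one in \cite{FGT}. It
obtains its transformers from the in-context universality theorem of Furuya, de
Hoop and Peyr\'e \cite{FHP}. That theorem also uses Stone--Weierstrass, but for
sums of products of softmax heads. It needs the injectivity of a Laplace-type
transform to separate measures, and it carries approximate multiplications
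through the softmax layers. Recent extensions to causal transformers
\cite{FHPcausal} and to measure-to-measure operators \cite{FNC} follow this method
or build on its conclusion. To evaluate the limits, \cite{FGT} proves convergence
of the input smoothing on all of $H^{-s}$, using an iterated Hardy inequality,
boundary-layer estimates, interpolation and duality. It treats the spectral
regularizer with Weyl's law and a Sobolev embedding. Our proof needs none of
these steps.

The devices in our construction have a history of their own. Networks built on
sums or means of token features appear in \cite{Zaheer,deBie,Pevny}. Lanthaler,
Li and Stuart \cite{LLS} showed that a spatial average is all the nonlocality that
a universal neural operator needs; see \cite{Calvello} for attention on function
spaces. In these works the number of pooled features is not bounded in advance,
whereas the theorem of \cite{FGT} fixes the token dimension. That zero queries and
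keys produce a mean is well known, see for instance \cite{Kajitsuka}. Applying
Stone--Weierstrass to exponentials is a classical device for ridge functions
\cite{DS}. Keeping the input and a running sum in reserved coordinates is the
register construction for deep narrow networks \cite{KL}, and is also used in
\cite{FHP}.

\subsection*{Our contributions}

The framework is that of \cite{FGT}, and so are
Theorems~\ref{thm:approx} and~\ref{thm:main}, up to the small extensions noted
below. We contribute the following.

\medskip\noindent\textbf{1. An explicit transformer.}
We prove the approximation theorem for function graph transformers directly from
\eqref{eq:expsum}, with one scalar head per layer and $2n+1$ feature coordinates.

\medskip\noindent\textbf{2. Limits in $L^2$.}
We identify the input class with a ball of $L^\infty$. The main theorem then
reduces to one chain of elementary limits, valid for every $s\ge0$.

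\medskip\noindent\textbf{3. Uniform convergence.}
As a supplement, we show that for $s>0$ all five limits are uniform in the input.
In \cite{FGT} they are obtained pointwise.

\medskip
Appendix~\ref{app:basic} states the standard facts that we use.
Appendices~\ref{app:lemmas}--\ref{app:main} contain the proof of the main theorem.

\section{Graph measures, sampling and decoding}\label{sec:graph}

Let $\Omega\subset\R^d$ be a bounded open set with smooth boundary or the open
unit cube, and let $|\Omega|$ be its volume. Fix $L>0$ and put
$X=\Ob\times[-L,L]^n$. The space $\Pp(X)$ of probability measures carries the
Wasserstein distance $W_1$, and $\pair{\mu}{f}=\int f\,d\mu$. We abbreviate
$L^2=L^2(\Omega;\R^n)$ and $H^{-s}=H^s_0(\Omega;\R^n)^*$. For $a>0$ let
\[
B_a=\{h\in L^2:\ h(x)\in[-a,a]^n\text{ for almost every }x\}.
\]

Fix points $x_1,x_2,\ldots\in\Omega$ that are \emph{regularly distributed}, which
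means that $\frac1N\sum_{j\le N}\phi(x_j)\to|\Omega|^{-1}\int_\Omega\phi\,dx$ for
every $\phi\in C(\Ob)$. The graph measure of $u\in C(\Ob;[-L,L]^n)$ and its
sampled version are given by
\[
\pair{\gamma_u}{f}=\frac1{|\Omega|}\int_\Omega f(x,u(x))\,dx,
\qquad
\bM_N(u)=\frac1N\sum_{j=1}^N\delta_{(x_j,u(x_j))}.
\]
Taking $\phi(x)=f(x,u(x))$ with $f\in C(X)$ shows that
\begin{equation}\label{eq:sample}
\bM_N(u)\to\gamma_u\quad\text{in }\Pp(X)\text{ as }N\to\infty.
\end{equation}

Let $\rho\ge0$ be a smooth even function of integral one supported in the unit
ball, and let $\rho_\e=\e^{-d}\rho(\cdot/\e)$. In convolutions, functions on
$\Omega$ are extended by zero. The decoder is
\[
(\bF_\e\mu)(x)=|\Omega|\int_X\rho_\e(x-x')\,y'\,d\mu(x',y').
\]
Its integrand is Lipschitz in $(x',y')\in X$, uniformly in $x$. Hence
\begin{equation}\label{eq:decode}
\|\bF_\e\mu-\bF_\e\nu\|_\infty\le C_\e W_1(\mu,\nu),
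\qquad\text{and by definition}\qquad
\bF_\e\gamma_u=\rho_\e*u.
\end{equation}
Rough inputs are smoothed before they are sampled. With
$\Omega_\tau=\{x\in\Omega:\dist(x,\partial\Omega)>4\tau\}$ and
$\chi_\tau=\rho_\tau*\mathbf 1_{\Omega_\tau}$, set
\[
R_\tau h=\rho_\tau*(\chi_\tau h),\qquad \bM_{N,\tau}(h)=\bM_N(R_\tau h).
\]
The next lemma, proved in Appendix~\ref{app:lemmas}, is all that we need to know
about $R_\tau$.

\begin{lemma}\label{lem:closure}
Let $a>0$ and $s\ge0$. If $h\in B_a$, then $R_\tau h\in C(\Ob;[-a,a]^n)$ and
$R_\tau h\to h$ in $L^2$ as $\tau\to0$. Moreover,
\[
\cl_{H^{-s}}C(\Ob;[-a,a]^n)=\cl_{H^{-s}}C(\Omega;[-a,a]^n)=B_a.
\]
\end{lemma}

Thus the index $s$ affects the topology of the input class, but not its elements.

\section{Function graph transformers}

An in-context map $\Gamma:\Pp(X)\times X\to X$ acts on measures through the
push-forward $G_\Gamma(\mu)=\Gamma(\mu,\cdot)_\#\mu$.

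\begin{definition}\label{def:fgt}
We call $G_\Gamma$ a \emph{function graph transformer} if
\begin{equation}\label{eq:fgt}
\Gamma(\mu,(x,y))=(x,p(\mu,x))
\end{equation}
for a continuous map $p:\Pp(X)\times\Ob\to[-L,L]^n$.
\end{definition}

This is the form used in the theorems of \cite{FGT}, except that we do not ask
$p$ to be Lipschitz in $x$. The following lemma is also proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:fgt}
A function graph transformer $G_\Gamma$ is continuous on $\Pp(X)$, and
$G_\Gamma(\gamma_u)=\gamma_{p(\gamma_u,\cdot)}$ for all $u\in C(\Ob;[-L,L]^n)$.
\end{lemma}

\section{Universal approximation by averaging layers}

We recall the architecture of \cite{FGT}. A token $z$ consists of a position
$x\in\R^d$, which no layer changes, followed by a feature vector. An attention
layer is a map
\begin{equation}\label{eq:att}
E(\nu,z)=\Big(x,\ W^0z+\sum_{i=1}^{I}W^i\,
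\frac{\int\exp(Q^iz\cdot K^iz'/\sqrt\kappa)\,V^iz'\,d\nu(z')}
     {\int\exp(Q^iz\cdot K^iz'/\sqrt\kappa)\,d\nu(z')}\Big),
\end{equation}
where $W^0,W^i,Q^i,K^i,V^i$ are matrices and $\kappa$ is the key dimension. A
pointwise layer is a map $F(z)=(x,H(z))$, where $H$ is a multilayer perceptron
(MLP) with any fixed continuous nonpolynomial activation. A \emph{softmax
transformer of feature dimension $D$} is a composition
\begin{equation}\label{eq:T}
T=F_J\diamond E_J\diamond\cdots\diamond F_1\diamond E_1,
\qquad
(\Gamma_2\diamond\Gamma_1)(\mu,z)
=\Gamma_2\big(\Gamma_1(\mu,\cdot)_\#\mu,\ \Gamma_1(\mu,z)\big),
\end{equation}
whose input and output features lie in $\R^n$ and whose intermediate features lie
in $\R^D$. To make the output independent of $y$, one fixes $y_0\in[-L,L]^n$ and
sets
\[
\Gamma^{\rm tran}(\mu,(x,y))=T(\mu,(x,y_0)).
\]

\begin{theorem}\label{thm:approx}
Let $G_\Gamma$ be a function graph transformer, $D\ge2n+1$ and $\delta>0$. There
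is a softmax transformer $T$ of feature dimension $D$, with one scalar head per
layer, that maps $\Pp(X)\times X$ into $X$ and satisfies $|T-\Gamma|\le\delta$
there. Consequently $\Gamma^{\rm tran}$ preserves $x$, does not depend on $y$, and
\begin{equation}\label{eq:W1}
\sup_{\mu\in\Pp(X)}W_1\big(G_{\Gamma^{\rm tran}}(\mu),G_\Gamma(\mu)\big)\le\delta.
\end{equation}
\end{theorem}

The case $D=4d+4n$ gives \cite[Theorem~1]{FGT}. The proof is in
Appendix~\ref{app:approx}.

\section{Approximation of nonlinear operators}

\subsection{The spectral regularizer}

Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of $L^2$ consisting of Dirichlet
eigenfunctions, $(I-\Delta)\psi_j=\lambda_j\psi_j$. Fix $r>0$ and integers
$K(\eta)$ that tend to infinity as $\eta\to0$. For $\mu\in\Pp(X)$ define
\begin{equation}\label{eq:S}
S_\eta(\mu)=\sum_{j\le K(\eta)}\frac{a_j(\mu)}{1+\eta\lambda_j^r}\,\psi_j,
\qquad
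a_j(\mu)=|\Omega|\int_X\psi_j(x)\cdot y\,d\mu(x,y).
\end{equation}
This is the regularizer of \cite{FGT}, normalized as in the appendix of that
paper. It is introduced there as the minimizer $w=\sum_jw_j\psi_j$ of
$\eta\sum_j\lambda_j^rw_j^2+\sum_{j\le K(\eta)}(a_j(\mu)-w_j)^2$, and minimizing
in each $w_j$ gives \eqref{eq:S}. Its values are clipped with a smooth Lipschitz
map $\Psi:\R^n\to[-L_1,L_1]^n$ that is the identity on $[-L,L]^n$, where $L_1>L$
is fixed.

\subsection{Representation of an operator by transformers}

Let $s,s'\ge0$ and let $k\ge0$ be an integer. As in \cite{FGT}, we assume that
the operator $A$ is continuous in both of the following senses:
\begin{align}
A&:\ \cl_{H^{-s}}C(\Ob;[-L_1,L_1]^n)\to\cl_{H^{-s'}}C(\Ob;[-L,L]^n),\label{eq:A1}\\
A&:\ C^k(\Ob;[-L_1,L_1]^n)\to C^1(\Ob;[-L,L]^n).\label{eq:A2}
\end{align}
Put
\[
p_\eta(\mu,x)=A\big(\Psi\circ S_\eta(\mu)\big)(x).
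\]
The sum \eqref{eq:S} is a finite combination of smooth functions whose
coefficients are continuous in $\mu$. By the chain rule,
$\mu\mapsto\Psi\circ S_\eta(\mu)$ is continuous into $C^k$, so $p_\eta$ is
continuous by \eqref{eq:A2}. Let $G_\eta$ be the function graph transformer
defined by $p_\eta$.

\begin{theorem}\label{thm:main}
For each $\eta>0$, let $G_{\eta,m}=G_{\Gamma^{\rm tran}_{\eta,m}}$ be any
sequence of softmax transformers converging to $G_\eta$ uniformly in $W_1$; such
sequences exist by Theorem~\ref{thm:approx}. Then, for every
$h\in\cl_{H^{-s}}C(\Omega;[-L,L]^n)$,
\begin{equation}\label{eq:five}
A(h)=\lim_{\tau\to0}\lim_{\eta\to0}\lim_{\e\to0}\lim_{N\to\infty}\lim_{m\to\infty}
\bF_\e\circ G_{\eta,m}\circ\bM_{N,\tau}(h),
\end{equation}
and for every $u\in C(\Ob;[-L,L]^n)$,
\begin{equation}\label{eq:four}
A(u)=\lim_{\eta\to0}\lim_{\e\to0}\lim_{N\to\infty}\lim_{m\to\infty}
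\bF_\e\circ G_{\eta,m}\circ\bM_N(u).
\end{equation}
All the limits exist in $H^{-s'}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statement contains
\cite[Theorem~2]{FGT}, where it is assumed in addition that $r>k+d/2$ is an even
integer, $0<s\le r-d/2$, $s-\frac12\notin\mathbb Z$ and
$K(\eta)=\lceil\eta^{-d/(4r)}\rceil$, and where \eqref{eq:four} is asserted for
$u\in C^r_c(\Omega;[-L,L]^n)$.

\subsection{Uniformity in the input}

The following supplement is proved in Appendix~\ref{app:uniform}. It is not
needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:uniform}
Let $s>0$. Then each limit in \eqref{eq:five}, with the parameters to its left
held fixed, is uniform in $h\in B_L$. In particular, for every $\delta>0$ there
are $\tau,\eta,\e,N,m$ such that
\[
\sup_{h\in B_L}\big\|A(h)-\bF_\e\circ G_{\eta,m}\circ\bM_{N,\tau}(h)\big\|_{H^{-s'}}
\le\delta.
\]
\end{proposition}

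\section{Conclusions}

The universality of function graph transformers follows from the
Stone--Weierstrass theorem, the density of MLPs and convergence in $L^2$.
Attention is needed only to compute one scalar mean per layer.

Like the original proof, ours is qualitative: it bounds neither the depth nor the
size of the MLPs. Since it uses uniform attention, it says nothing about the
efficiency gained from learned queries and keys. Finally,
Lemma~\ref{lem:closure} shows that the input class of the theorem, here as in
\cite{FGT}, contains discontinuous functions but no singular distributions.
Inputs such as Dirac masses would require a formulation without a fixed bound on
the token values.

\appendix

\section{Standard facts}\label{app:basic}

\begin{enumerate}
\item[(a)] \emph{Stone--Weierstrass.} An algebra of continuous real functions on
a compact metric space that contains the constants and separates points is dense
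in the uniform norm.

\item[(b)] \emph{Density of MLPs} \cite{Leshno}. For a continuous nonpolynomial
activation, every continuous map between Euclidean spaces is a locally uniform
limit of MLPs with one hidden layer.

\item[(c)] \emph{Wasserstein distance} \cite[Chapter~6]{Villani}. For compact
$X$, the metric $W_1(\mu,\nu)=\sup_{\Lip f\le1}\pair{\mu-\nu}{f}$ induces weak
convergence and makes $\Pp(X)$ compact. This formula gives at once, for Borel
maps $\Phi,\Phi':X\to X$,
\begin{equation}\label{eq:push}
W_1(\Phi_\#\mu,\Phi'_\#\mu)\le\sup_X|\Phi-\Phi'|.
\end{equation}

\item[(d)] \emph{Mollifiers and eigenfunctions} \cite{Evans}. Convolution with
$\rho_\e$ does not increase the $L^2$ norm, and $\rho_\e*g\to g$ in $L^2$ for
$g\in L^2$. The Dirichlet eigenfunctions $\psi_j$ are smooth on $\Ob$; on the
cube they are finite combinations of products of sines.

\item[(e)] \emph{Sobolev spaces} \cite[Chapter~3]{McLean}. For $s\ge0$, the space
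$H^s_0$ is the closure of the test functions in $H^s$, and $L^2$ embeds
continuously in its dual $H^{-s}$. For $s>0$ the embeddings
$H^s_0\subset L^2\subset H^{-s}$ are compact. This compactness is used only for
Proposition~\ref{prop:uniform}.
\end{enumerate}

\section{Proofs of Lemmas~\ref{lem:closure} and~\ref{lem:fgt}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Since $\rho\ge0$ and $0\le\chi_\tau\le1$, the smooth function $R_\tau h$ takes
values in $[-a,a]^n$. For $x\in\Omega$ we have $\chi_\tau(x)=1$ as soon as
$5\tau<\dist(x,\partial\Omega)$. By (d) and dominated convergence,
\[
\|R_\tau h-h\|_{L^2}\le\|(\chi_\tau-1)h\|_{L^2}+\|\rho_\tau*h-h\|_{L^2}\to0.
\]
Thus $B_a$ lies in both closures. Conversely, let $h_i\in B_a$ converge to $h$ in
$H^{-s}$. The set $B_a$ is bounded, closed and convex in $L^2$, so a subsequence
converges weakly in $L^2$ to an element of $B_a$. The two limits agree on test
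functions, whence $h\in B_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fgt}]
The formula for $G_\Gamma(\gamma_u)$ holds because $\Gamma(\gamma_u,\cdot)$ sends
$(x,u(x))$ to $(x,p(\gamma_u,x))$. Now let $\mu_i\to\mu$ and
$\Phi=\Gamma(\mu,\cdot)$. By \eqref{eq:push},
\[
W_1\big(G_\Gamma(\mu_i),G_\Gamma(\mu)\big)
\le\|p(\mu_i,\cdot)-p(\mu,\cdot)\|_\infty+W_1(\Phi_\#\mu_i,\Phi_\#\mu).
\]
The first term tends to zero by the uniform continuity of $p$. The second does so
because push-forward by a continuous map preserves weak convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

It suffices to treat $D=2n+1$, since further coordinates can be kept at zero.

\medskip\noindent\textbf{Step 1: Exponential sums are dense.}
Consider the finite sums of functions $g(x)e^{\pair{\mu}{f}}$ on the compact space
$\Pp(X)\times\Ob$, where $g(x)$ and $f(x,y)$ are real polynomials. They contain
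the constants, and they form an algebra because
$e^{\pair{\mu}{f}}e^{\pair{\mu}{f'}}=e^{\pair{\mu}{f+f'}}$. They separate points,
because polynomials distinguish points of $\Ob$ and, being dense in $C(X)$, also
measures on $X$. By (a), applied to each component, the sums \eqref{eq:expsum}
with polynomials $f_j:\R^{d+n}\to\R$ and $g_j:\R^d\to\R^n$ are dense in
$C(\Pp(X)\times\Ob;\R^n)$.

\medskip\noindent\textbf{Step 2: One term per layer.}
Fix such a sum $q$. After prepending a zero term, we may assume that $f_1=0$.
Write the intermediate tokens as
$z=(x,y,t,v)\in\R^d\times\R^n\times\R\times\R^n$ and define
\[
E_1(\mu,(x,y))=(x,y,0,0),
\qquad
E_j(\nu,z)=\Big(x,\ y,\ \int t'\,d\nu(z'),\ v\Big)\quad(j\ge2).
\]
These are layers \eqref{eq:att} with one head and $Q^1=K^1=0$. For $E_1$ take
$W^0(x,y)=(y,0,0)$ and $W^1=0$. For the others take $W^0z=(y,0,v)$, $V^1z=t$ and
$W^1b=(0,b,0)$. In place of the MLPs we use, for the moment, the continuous maps
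\[
H_j(z)=\big(y,\ f_{j+1}(x,y),\ v+e^tg_j(x)\big)\quad(j<J),
\qquad
H_J(z)=v+e^tg_J(x).
\]
By the composition rule in \eqref{eq:T}, each $E_j$ with $j\ge2$ replaces the
coordinate $t$, viewed as a function of the input token, by its mean under the
input measure $\mu$. By induction on $j$, the input token $(x,y)$ therefore leaves
$E_j$ as
\[
\Big(x,\ y,\ \pair{\mu}{f_j},\ \sum_{\ell<j}g_\ell(x)e^{\pair{\mu}{f_\ell}}\Big).
\]
The output of the composition \eqref{eq:T} is thus exactly $(x,q(\mu,x))$.

\medskip\noindent\textbf{Step 3: Passing to MLPs.}
By (b), choose MLPs $H_j^i$ with $H_j^i\to H_j$ locally uniformly as
$i\to\infty$. Let $z^i$ and $z$ be the tokens at a given stage of the new and the
old composition, regarded as functions on $\Pp(X)\times X$. We show by induction
over the layers that $z^i\to z$ uniformly. The two agree after $E_1$. The other
$E_j$ preserve uniform convergence, since they average $t^i$ and $t$ against the
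same probability measure $\mu$. At a pointwise layer, $z$ is bounded, so $z$ and
all $z^i$ with large $i$ take values in one closed ball. On this ball
$H^i_j\to H_j$ uniformly and $H_j$ is uniformly continuous. Hence
$H_j^i(z^i)\to H_j(z)$ uniformly, which completes the induction.

\medskip
Now choose $c\in(0,1)$ with $\sup|cp-p|<\delta$. By Steps 1--3, the map
$(x,cp(\mu,x))$ is a uniform limit of softmax transformers $T$ on
$\Pp(X)\times X$. As $cp$ takes values in $[-cL,cL]^n$, every sufficiently close
$T$ takes values in $X$ and satisfies $|T-\Gamma|\le\delta$. Since $\Gamma$ does
not depend on $y$, we also have $|\Gamma^{\rm tran}-\Gamma|\le\delta$, and
\eqref{eq:push} gives \eqref{eq:W1}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:closure}, assumption \eqref{eq:A1} and the embedding
$L^2\subset H^{-s}$,
\begin{equation}\label{eq:AL2}
A:(B_{L_1},\|\cdot\|_{L^2})\to H^{-s'}\quad\text{is continuous.}
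\end{equation}
Let $u\in C(\Ob;[-L,L]^n)$ and $u_\eta=\Psi\circ S_\eta(\gamma_u)\in B_{L_1}$. The
numbers $a_j(\gamma_u)$ are the coefficients of $u$ in the basis $(\psi_j)$.
Formula \eqref{eq:S} multiplies each of them by a factor in $[0,1]$ that tends to
$1$ as $\eta\to0$. Since $u=\Psi\circ u$, Parseval's identity and dominated
convergence give
\begin{equation}\label{eq:ueta}
\|u_\eta-u\|_{L^2}\le\Lip(\Psi)\,\|S_\eta(\gamma_u)-u\|_{L^2}\to0.
\end{equation}
By Lemma~\ref{lem:fgt} we have $G_\eta(\gamma_u)=\gamma_{A(u_\eta)}$. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
\bF_\e G_{\eta,m}\bM_N(u)
&\xrightarrow{\,m\to\infty\,}\bF_\e G_\eta\bM_N(u)
\xrightarrow{\,N\to\infty\,}\bF_\e G_\eta(\gamma_u)=\rho_\e*A(u_\eta)\\
&\xrightarrow{\ \e\to0\ }A(u_\eta)
\xrightarrow{\ \eta\to0\ }A(u).
\end{aligned}
\end{equation}
The first limit follows from \eqref{eq:decode}, the second from
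\eqref{eq:sample}, Lemma~\ref{lem:fgt} and \eqref{eq:decode}, and the third from
(d). These three hold in $L^2$, hence in $H^{-s'}$. The fourth holds in $H^{-s'}$
by \eqref{eq:ueta} and \eqref{eq:AL2}. This proves \eqref{eq:four}.

For $h$ as in \eqref{eq:five}, Lemma~\ref{lem:closure} shows that $h\in B_L$ and
that \eqref{eq:four} applies to $u=R_\tau h$. The four inner limits thus yield
$A(R_\tau h)$. Since $R_\tau h\to h$ in $L^2$, this tends to $A(h)$ by
\eqref{eq:AL2}. \qed

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

We use the following principle, which is seen by passing to a finite net.
\begin{quote}
$(*)$ Maps with a common Lipschitz constant that converge pointwise converge
uniformly on compact sets.
\end{quote}
As $s>0$, fact (e) and Lemma~\ref{lem:closure} show that $B_{L_1}$ is compact in
$H^{-s}$. Hence $A$ is uniformly continuous on $B_{L_1}$ for the $H^{-s}$ norm,
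and so also for the $L^2$ norm.

\medskip\noindent\textbf{The limit in $\tau$.}
The $L^2$-adjoints $R_\tau^*\varphi=\chi_\tau(\rho_\tau*\varphi)$ have norm at most
one, and they converge pointwise to the identity by the estimate used for
Lemma~\ref{lem:closure}. The unit ball of $H^s_0$ is relatively compact in $L^2$,
so $(*)$ gives
\[
\sup_{h\in B_L}\|R_\tau h-h\|_{H^{-s}}
\le L\sqrt{n|\Omega|}\,\sup_{\|\varphi\|_{H^s_0}\le1}
\|R_\tau^*\varphi-\varphi\|_{L^2}\to0.
\]
Thus $A(R_\tau h)\to A(h)$ uniformly on $B_L$.

\medskip\noindent\textbf{The inner limits.}
Fix $\tau$. The functions $R_\tau h$, $h\in B_L$, have uniformly bounded gradients
on $\R^d$. By the Arzel\`a--Ascoli theorem they lie in a compact set
$U\subset C(\Ob;[-L,L]^n)$. Each arrow in \eqref{eq:chain} is uniform in $u\in U$:
\begin{itemize}
\item For $m$, use \eqref{eq:decode} and the uniform convergence of $G_{\eta,m}$.
\item For $N$, apply $(*)$ to the maps $\bM_N$, which are $1$-Lipschitz from the
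uniform norm to $W_1$. Then use the uniform continuity of $\bF_\e G_\eta$ on the
compact space $\Pp(X)$.
\item For $\e$, apply $(*)$ to the convolutions with $\rho_\e$ on the compact set
$\{p_\eta(\mu,\cdot):\mu\in\Pp(X)\}\subset L^2$, which contains every $A(u_\eta)$.
\item For $\eta$, apply $(*)$ to the maps $u\mapsto u_\eta$, which are
$\Lip(\Psi)$-Lipschitz in $L^2$. Then use the uniform continuity of $A$.
\end{itemize}
Choosing $\tau,\eta,\e,N,m$ in this order, each with an error of at most
$\delta/5$, proves the last assertion. \qed

\end{document}
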